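# Coresets for High Dimensional Subspace Approximation Below the $1/\epsilon^2$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strong coresets for the sum of Euclidean distances from a point set $P\subseteq\mathbb R^d$ to a $j$-dimensional subspace. Feldman, Monemizadeh, Sohler and Woodruff constructed such coresets with $dj^{O(j^2)}\epsilon^{-2}\log|P|$ points, allowing negative weights and points outside $P$. Later work reduced the size to $j\epsilon^{-2}$, up to logarithmic factors. We lower the exponent of $1/\epsilon$ for every fixed $j$. Up to factors polynomial in $j$ and $\log(1/\epsilon)$, we prove the following for $j\ge3$.

- In every dimension, $P$ has a strong coreset of size $\epsilon^{-2+6/(j+6)}$. No bound below $\epsilon^{-2+6/(j+3)}$ is possible.
- If the coreset must be a weighted subset of $P$, the optimal worst-case size is $\min\{\epsilon^{-2},\,d^{3/(j+3)}\epsilon^{-2j/(j+3)}\}$, for every $d>j$. Positive weights achieve it.

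For $j=1,2$ the upper bounds for $j=3$ apply, namely $\epsilon^{-4/3}$ and $\sqrt d/\epsilon$.

## 1 Introduction

Fitting a low-dimensional subspace is often the first step in the analysis of a large data set. When the data contain outliers, it is natural to measure the fit by the sum of distances rather than the sum of their squares. This problem is expensive to solve, so one first replaces the input by a *strong coreset*: a small weighted set on which every $j$-subspace has the correct cost, up to a factor $1\pm\epsilon$.

Feldman, Monemizadeh, Sohler and Woodruff [3, Theorem 4.1] gave the first strong coreset of size polynomial in $d$. Their bound was improved in [2], made independent of $d$ in [17, 5], and made nearly linear in $j$ for subsets of the input in [19]. The best general bound we know is $j\epsilon^{-2}\,\mathrm{polylog}(j/\epsilon)$, due to Lin, Mirrokni and Woodruff [10]. For subsets it is nearly optimal once $j\ge c\log(1/\epsilon)$, by a lower bound of Li, Wang and Woodruff [9].

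For smaller $j$, and in particular for fixed $j$, that lower bound does not apply. All the constructions above nevertheless pay at least the factor $\epsilon^{-2}$ of random sampling. This paper shows when that factor can be avoided.

**Results and relation to previous work.** Let $k=\max\{j,3\}$ and $\bar d=\min\{d,\epsilon^{-2}\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $j$ and $\log(1/\epsilon)$.

- Every input has a strong coreset, in the sense of [3], of size $\tilde O(\epsilon^{-2+6/(k+6)})$ (Theorem 4.1). For every fixed $j$, this improves on [3] and [10] by a power of $\epsilon$, with no dependence on $d$ or $|P|$.

- Every input has a positively weighted subset of size $\tilde O(\bar d^{\,3/(k+3)}\epsilon^{-2k/(k+3)})$ that is a strong coreset (Theorem 3.1). The closest earlier results concern hyperplanes, $d=j+1$, where the problem is to approximate a zonoid by a zonotope. For fixed $j$, the optimal size there is of order $\epsilon^{-2j/(j+3)}$, by Bourgain, Lindenstrauss and Milman [1], Matoušek [12] and Siegel [16]; see also [8, 7, 15]. Thus, for $j\ge3$, the exponent is determined by the dimension of the query and not by that of the ambient space. For the geometric median, a bound $\tilde O(\sqrt d/\epsilon)$ appears in [4].

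- Subsets require $\tilde\Omega(\bar d^{\,3/(j+3)}\epsilon^{-2j/(j+3)})$ points, and arbitrary coresets require $\tilde\Omega(\epsilon^{-2+6/(j+3)})$ points (Theorem 5.1). In particular, no subset construction can achieve Theorem 4.1.

Combining the last two items with [9, 10], which cover $j\ge c\log(1/\epsilon)$, determines the worst-case size of positively weighted subset coresets for all $3\le j<d$. Up to $\mathrm{polylog}(j/\epsilon)$ factors, it is
$$j\cdot\min\{\epsilon^{-2},\ d^{3/(j+3)}\epsilon^{-2j/(j+3)}\}.$$
For arbitrary coresets, and for $j\le2$, our bounds do not meet. All results concern size, and we claim no running times.

**Techniques.** The distance to a $j$-subspace is an average of distances to hyperplanes in random images of the data in $\mathbb R^{j+1}$. In each image, the distance vectors lie near a space of small dimension, as in [12, 16]. These spaces vary with the image, but their projection matrices can be averaged. This gives one system of linear constraints that serves all queries, in the spirit of the factorization arguments of [14]. A Lovett–Meka walk [11] under these constraints yields the subset coreset.

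To remove the dependence on $d$, we split each point into a low-dimensional head and a well-spread tail, and expand the distance to first order in the tail. The remainder has small sampling error. The constant term is the extra-coordinate distance of Sohler and Woodruff [17]. We show that both this term and the linear term can be corrected by signed measures on $\mathbb R^d$ of small total mass, and we then recurse on the correction.

### 1.1 Preliminaries

Throughout, $1\le j<d$ and $0<\epsilon<1/2$, and $F$ denotes a $j$-dimensional linear subspace. Let $Q_F$ be the orthogonal projection onto $F^\perp$. For a finite set $S$ with real weights $w$, let $\mathrm{cost}(S,F)=\sum_{a\in S}w(a)\|Q_Fa\|$. The input $P$ has positive weights, which we absorb by scaling its points. Write $c_F=\mathrm{cost}(P,F)$, let $F_0$ minimize $c_F$, and put $\mathrm{Opt}=c_{F_0}$.

DEFINITION 1.1. (CORESET [3]) *A finite set $S\subseteq\mathbb R^d$ with real weights is a* strong $\epsilon$-coreset *if $|\mathrm{cost}(S,F)-c_F|\le\epsilon c_F$ for all $F$. It is a* subset coreset *if also $S\subseteq P$.*

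Logarithms are to base 2, and $c$ denotes a positive absolute constant that may change between occurrences. In a statement about $N\ge2$ points, $A\lesssim B$ means $A\le(2j\log N)^cB$. For a vector $w$, $|w|$ is the coordinatewise absolute value. For $\mathcal V\subseteq\mathbb R^N$, $\mathrm{Ent}(\mathcal V,\delta)$ is the logarithm of the smallest size of a $\delta$-dense subset of $\mathcal V$ in the $\ell_\infty$ norm.

We use symmetrization and Dudley's entropy bound [6], and the following standard facts.

**(F1)** Every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors whose coordinate functionals have norm 1.

**(F2)** $M$ polynomials of degree at most 4 in $s$ real variables have at most $(cM)^s$ sign patterns [13, Section 6.2].

**(F3)** If $\|y_1\|,\dots,\|y_N\|\le1$, the family $\{(\langle z,y_i\rangle)_i:\|z\|\le1\}$ has entropy $O(\delta^{-2}\log N)$ at scale $\delta$. This is the dual Sudakov inequality [6].

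For $F$ with $c_F>0$, put $\phi_F(a)=\|Q_Fa\|/c_F$. The *sensitivity* of $a$ is $\|a\|_*=\sup_F\phi_F(a)$. Bounds of the following kind are known [18].

LEMMA 1.1. $\sum_{p\in P}\|p\|_*\le2j+1$.

*Proof.* Let $p'=\mathrm{proj}(p,F_0)$. The vectors $(\langle\theta,p'\rangle)_{p\in P}$, $\theta\in\mathbb R^d$, form a space of dimension at most $j$. Take an Auerbach basis $(b_t)$ for its $\ell_1$ norm, and put $s_p=\sum_t|b_t(p)|$. Then $\sum_ps_p\le j$ and $|\langle\theta,p'\rangle|\le s_p\sum_{q\in P}|\langle\theta,q'\rangle|$. Averaging over a Gaussian $\theta\in F^\perp$ gives $\|Q_Fp'\|\le s_p(c_F+\mathrm{Opt})$. Hence $\|p\|_*\le2s_p+\|p-p'\|/\mathrm{Opt}$, where the last term is omitted if $\mathrm{Opt}=0$. □

## 2 Dimensionality Reduction for Subspace Queries

This section shows that, after one subspace of $\mathbb R^N$ is projected out, the distance vectors of $N$ points correlate only weakly with random noise. We begin with the reduction to hyperplanes.

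LEMMA 2.1. *Let $G$ be a $(j+1)\times d$ standard Gaussian matrix. For every $F$ there is a random vector $\xi_F$ in the row space of $G$ that is a standard Gaussian vector of $F^\perp$. In particular, $\|Q_Fa\|=\sqrt{\pi/2}\;\mathbf E|\langle\xi_F,a\rangle|$.*

*Proof.* Choose a unit vector $u\in\mathbb R^{j+1}$ orthogonal to $GF$, as a function of the restriction of $G$ to $F$. Put $\xi_F=G^Tu$. Then $\xi_F\perp F$, and the restriction of $G$ to $F^\perp$ is independent of $u$. □

DEFINITION 2.1. *A family $\mathcal V\subseteq\mathbb R^N$ is a* mixture *if there is a random subspace $W\subseteq\mathbb R^N$ of dimension at most $j+1$ with the following property. Each $v\in\mathcal V$ equals $\mathbf E[\alpha|w|]$ for a random $w\in W$ with $\|w\|_\infty\le1$ and a random real $\alpha$ with $\mathbf E\alpha^2\lesssim1$.*

For example, if $\|a_1\|_*,\dots,\|a_N\|_*=O(1)$, the vectors $(\phi_F(a_i))_i$ form a mixture. Indeed, take
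$$W=\{(\langle\theta,a_i\rangle)_i:\theta\text{ in the row space of }G\}.\tag{2.1}$$
The vector $(\langle\xi_F,a_i\rangle/c_F)_i\in W$ has Gaussian coordinates of variance $O(1)$. Its $\ell_\infty$ norm therefore has second moment $O(\log N)$ and can be moved into $\alpha$.

The next lemma uses nets that control distance and sign disagreement together, an idea from [12, 16]. From now on, $\beta=3/(2k)\le1/2$.

LEMMA 2.2. *Let $W\subseteq\mathbb R^N$ have dimension at most $j+1$, and let $n\ge1$. There is a subspace $U$ of dimension at most $n$ such that $\mathrm{dist}(|w|,U)\lesssim\sqrt N\,n^{-\beta}$ for all $w\in W$ with $\|w\|_\infty\le1$.*

*Proof.* Let $t\ge1$ be an integer, and set $\mathrm{sgn}\,0=1$. By the Sauer–Shelah lemma, $W$ has at most $(N+1)^{j+1}$ sign vectors. Random sampling and a union bound give a set $I$ of $O(jt\log N)$ coordinates such that any two sign vectors that agree on $I$ differ in at most $N/t$ places.

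Write $w=\sum_s\theta_sb_s$ in an Auerbach basis of $(W,\ell_\infty)$. Since $\|\theta\|_\infty\le\|w\|_\infty$, by homogeneity it suffices to treat $\|\theta\|_\infty=1$. On each facet of this cube, classify $\theta$ by the truth values of
$$w_i\ge0\quad(i\in I),\qquad\theta_s\ge l/t\quad(\text{all }s,\text{ and integers }|l|\le t).$$
These are $M=O(jt\log N)$ affine inequalities in at most $j$ variables. So each facet has at most $(M+1)^j$ classes.

Two vectors $w,w'$ in one class satisfy $\|w-w'\|_\infty\le(j+1)/t$ and differ in sign in at most $N/t$ places. Hence, with coordinatewise products,
$$\big\||w|-\mathrm{sgn}(w')w\big\|\le2(j+1)\sqrt N\,t^{-3/2}.$$
Let $U$ be the sum of the spaces $\mathrm{sgn}(w')W$, over one representative $w'$ of each class. Then $\dim U\le2(j+1)^2(M+1)^j\le(cjt\log N)^j$. Take $t=\lfloor n^{1/j}/(cj\log N)\rfloor$. If this is zero, $U=\{0\}$ suffices. □

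Call a random seminorm $\mathcal N$ on $\mathbb R^N$ *subgaussian* if $\mathbf E\exp(\mathcal N(v)^2/c)\le2$ for every unit vector $v$. In that case $\sup_{\|v\|_\infty\le1/N}\mathcal N(v)\le\frac1N\sum_i\mathcal N(e_i)$ has second moment $O(1)$. Composition with a linear contraction $A$ preserves subgaussianity, so the maximal inequality gives
$$\mathbf E\sup_{v\in\mathcal V}\mathcal N(Av)^2=O\Big(1+\big(1+\mathrm{Ent}(\mathcal V,1/N)\big)\sup_{v\in\mathcal V}\|Av\|^2\Big).\tag{2.2}$$

THEOREM 2.1. *Let $\mathcal V\subseteq\mathbb R^N$ be a mixture with $\mathrm{Ent}(\mathcal V,1/N)\lesssim D$, where $D\ge1$, and let $n\in\{1,\dots,N\}$. There is an orthogonal projection $\Pi$ of rank at most $n$ such that every subgaussian seminorm satisfies*
$$\mathbf E\sup_{v\in\mathcal V}\mathcal N(v-\Pi v)\lesssim\sqrt N\,\min\{1,D/n\}^{\beta}.$$

*Proof.* At an additive cost of $O(1)$, replace $\mathcal V$ by a smallest $1/N$-dense subset. The mean of an integrable random vector is a convex combination of finitely many of its values. Applying this to the list of all $\alpha|w|$ and $\alpha^2$, we may assume that the probability space of the mixture is finite. Denote its expectation by $\mathbf E_W$.

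For each $W$, sums of the spaces in Lemma 2.2 give a chain $\{0\}=U_0\subseteq U_1\subseteq\cdots$ with
$$\dim U_l\le2^{l+1},\qquad\mathrm{dist}(|w|,U_l)\lesssim\sqrt N\,2^{-\beta l}.$$
Let $\pi_l$ be the projection onto $U_l$, and let $m\ge0$ be the least integer with $2^m\ge n/D$. Decompose $v=v_1+\dots+v_m+v_\infty$, where
$$v_l=\mathbf E_W\big[\alpha(\pi_l-\pi_{l-1})|w|\big],\qquad v_\infty=\mathbf E_W\big[\alpha(I-\pi_m)|w|\big].$$

Put $K=\sum_{l=1}^m2^{-2\beta l}\,\mathbf E_W\pi_l$. Since $\beta\le1/2$, we have $\mathrm{tr}\,K\lesssim(n/D)^{1-2\beta}$. Let $\Pi$ project onto the top $n$ eigenvectors of $K$. For a unit vector $x\in\ker\Pi$, the Cauchy–Schwarz inequality gives
$$|\langle x,v_l\rangle|\lesssim\sqrt N\,2^{-\beta l}\big(\mathbf E_W\|\pi_lx\|^2\big)^{1/2}\le\sqrt{N\,x^TKx}\le\sqrt{N\,\mathrm{tr}\,K/n}.$$
Thus $\|(I-\Pi)(v-v_\infty)\|\lesssim\sqrt{N/D}\,(D/n)^\beta$. As $\log|\mathcal V|\lesssim D$, the expected maximum of $\mathcal N$ over these vectors is $\lesssim\sqrt N(D/n)^\beta$. They vanish when $n\le D$.

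For $v_\infty$ we take the supremum separately in each $W$. Let
$$X_W=\sup\{\mathcal N((I-\Pi)(I-\pi_m)|w|):w\in W,\ \|w\|_\infty\le1\}.$$
The vectors $|w|$ here have entropy $O(j\log N)$ at scale $1/N$. So (2.2) gives $\mathbf EX_W^2\lesssim N2^{-2\beta m}$ for every fixed $W$. By convexity, $\mathcal N((I-\Pi)v_\infty)\lesssim(\mathbf E_WX_W^2)^{1/2}$ for all $v$ at once. Taking expectations completes the proof. □

## 3 From Dimensionality Reduction to Subset Coresets

We now use Theorem 2.1 to delete a constant fraction of the points, and repeat. Reweighting by partial colorings is the approach taken for hyperplanes in [12, 7, 15].

THEOREM 3.1. *Every $P\subseteq\mathbb R^d$ has a subset $\epsilon$-coreset with positive weights and of size*
$$\tilde O\big(\bar d^{\,3/(k+3)}\epsilon^{-2k/(k+3)}\big).$$
*The same holds with $d$ replaced by the dimension of the span of $P$.*

LEMMA 3.1. *Let $N\ge8$, and let $a_1,\dots,a_N$ span at most $d$ dimensions and satisfy $\|a_i\|_*\le1$. There is $x\in[-1,1]^N$, with at least $N/8$ coordinates equal to $-1$, such that $\sum_ix_i\|a_i\|_*=0$ and*
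$$\sup_F\Big|\sum_ix_i\phi_F(a_i)\Big|\lesssim\sqrt N\,\min\{1,d/N\}^\beta.$$

*Proof.* Let $\mathcal V=\{(\phi_F(a_i))_i\}$. Given an orthonormal basis $f_1,\dots,f_j$ of $F$, this vector is determined to within $1/N$ by the signs of
$$\|a_i\|^2-\sum_m\langle f_m,a_i\rangle^2-(l/N)^2c_F^2\qquad(1\le i\le N,\ 0\le l\le N).$$
These are quadratic polynomials in $c_F$ and the projections of the $f_m$ onto the span of the points. By (F2), $\mathrm{Ent}(\mathcal V,1/N)\lesssim d$. Take $\Pi$ from Theorem 2.1 with $n=\lfloor N/8\rfloor$.

The equations $\Pi x=0$ and $\sum_ix_i\|a_i\|_*=0$ define a subspace of codimension at most $N/4$. Run a standard Brownian motion from $0$ in this subspace. Whenever a coordinate reaches $\pm1$, add the constraint that it stays fixed. Let $x$ be the position at time 8, and let $A$ be the number of coordinates still free. The motion always has at least $A-N/4$ dimensions, so
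$$N\ge\mathbf E\|x\|^2\ge8(\mathbf EA-N/4).$$
Hence $\mathbf EA\le3N/8$, and $A\le3N/4$ with probability at least $1/2$.

For each $v$, $\langle x,v\rangle$ is the final value of a continuous martingale with quadratic variation at most $8\|v\|^2$. So $v\mapsto|\langle x,v\rangle|$ is subgaussian. Since $\langle x,v\rangle=\langle x,v-\Pi v\rangle$, Theorem 2.1 and Markov's inequality give the required error bound with probability at least $2/3$. Fix an outcome in both events, and replace $x$ by $-x$ if necessary. □

The following procedure maintains a multiset $S$ of positive multiples of input points.

REDUCE $(P,M_0)$

1. $S\leftarrow P$.
2. **While** $M=|S|>M_0$ **do**

   (a) Let $p_1,\dots,p_N$ be the $N=\lceil M/2\rceil$ points of $S$ of smallest sensitivity.

   (b) Obtain $x$ from Lemma 3.1 for the points $a_i=Mp_i/(4j+2)$.

   (c) Replace each $p_i$ by $(1+x_i)p_i$, and delete zero points.
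3. **Return** $S$.

*Proof.* [of Theorem 3.1] A subspace with $c_F=0$ contains $P$, so it has cost zero on $S$ as well. Consider the other subspaces, and let $M_0\ge16$. Sensitivities are always taken with respect to $P$.

Step (c) preserves $\sum_{p\in S}\|p\|_*$, which is at most $2j+1$ by Lemma 1.1. Hence $\|a_i\|_*\le1$ in step (b). One iteration reduces the size to at most $15M/16$. It changes $\mathrm{cost}(S,F)/c_F$ by at most
$$e(M)=(2j\log M)^cM^{-1/2}\min\{1,d/M\}^\beta.$$
The sizes decrease geometrically and exceed $M_0$, so the total error is $O(e(M_0))$. This is at most $\epsilon$ for some $M_0=\tilde O(\epsilon^{-2})$. When $d\le\epsilon^{-2}$, it is at most $\epsilon$ already for some
$$M_0=\tilde O\big((d^{2\beta}\epsilon^{-2})^{1/(1+2\beta)}\big)=\tilde O\big(d^{3/(k+3)}\epsilon^{-2k/(k+3)}\big).$$
□

## 4 Coresets of Size Independent of the Dimension

In this section we use the full freedom of Definition 1.1.

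THEOREM 4.1. *Every $P\subseteq\mathbb R^d$ has a strong $\epsilon$-coreset of size $\tilde O(\epsilon^{-2+6/(k+6)})$.*

If $\mathrm{Opt}=0$, then $P$ spans at most $j$ dimensions and Theorem 3.1 gives a better bound. We therefore scale so that $\mathrm{Opt}=1$. Then
$$c_F\ge1,\qquad\mathrm{dist}(a,F_0)\le\|a\|_*\le\|a\|.$$

For a signed measure $\nu$ on $\mathbb R^d$, define its *mass* $\|\nu\|=\int\|a\|_*\,d|\nu|(a)$. When the mass is finite, put $\Phi_\nu(F)=\int\phi_F\,d\nu$. For $\tau>0$ and a continuous function $f$ on the $j$-subspaces, let
$$\mathcal K_\tau(f)=\inf_\nu\big(\|f-\Phi_\nu\|_\infty+\tau\|\nu\|\big).$$
This is a seminorm bounded by $\|f\|_\infty$. It charges an error at the low rate $\tau$ if the error can be handed on to a later round as a new input.

Three auxiliary lemmas precede the main estimate. The first expresses a derivative through function values.

LEMMA 4.1. *For every integer $q\ge1$ there is a signed measure $\rho$ on $[-\frac12,\frac12]$, of total variation at most $2q$, such that all vectors $A\ne0$ and $B$ with $\|B\|\le\|A\|$ satisfy*
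$$\Big|\int\|A+tB\|\,d\rho(t)-\frac{\langle A,B\rangle}{\|A\|}\Big|\le4q2^{-q}\|A\|.$$

*Proof.* Bernstein's inequality gives $|p'(0)|\le2q\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $q$. By the Hahn–Banach theorem, some $\rho$ of total variation at most $2q$ represents $p\mapsto p'(0)$ on these polynomials.

The quadratic $\|A\|^2+2t\langle A,B\rangle+t^2\|B\|^2$ has no complex root with $|t|<1$. Its square root is therefore analytic in the unit disc, where it is bounded by $2\|A\|$. By Cauchy's estimates, the Taylor polynomial of degree $q$ has error at most $2^{1-q}\|A\|$ on $[-\frac12,\frac12]$. □

For $x,z\in\mathbb R^d$ and $r\ge0$, define
$$h_{x,r}(F)=\frac{\sqrt{\|Q_Fx\|^2+r^2}}{c_F},\qquad\gamma_{x,r}(F,z)=\frac{r\langle Q_Fx,z\rangle}{c_F\sqrt{\|Q_Fx\|^2+r^2}},$$
with $\gamma_{x,0}=0$. The next lemma realizes these functions inside $\mathbb R^d$.

LEMMA 4.2. *If $\|x\|_*\le2$, $r\le1$ and $\tau\ge1/N$, then $\mathcal K_\tau(h_{x,r})\lesssim\tau$ and $\mathcal K_\tau(\gamma_{x,r}(\cdot,z))\lesssim\tau\|z\|$.*

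*Proof.* Let $g$ be standard Gaussian in $\mathbb R^d$, and let $\chi$ be the length of an independent standard Gaussian vector in $\mathbb R^{d-j}$. The vector $Q_Fg$ is rotation invariant in $F^\perp$. Hence $\|Q_F(\chi x+rg)\|$ has the distribution of $\big\|\,\|Q_Fx\|g'+rQ_Fg\big\|$, where $g'$ is an independent standard Gaussian vector of $F^\perp$. It follows that, for every $F$,
$$h_{x,r}(F)=\mathbf E\,\phi_F(\chi x+rg)\,/\,\mathbf E\chi.$$
Since $\mathbf E\|g\|\le(j+1)\mathbf E\chi$, this writes $h_{x,r}=\Phi_\nu$ with $\|\nu\|\le\|x\|_*+(j+1)r$, for any $x$ and $r$.

For the second claim, assume $r>0$ and $\|z\|=1$. Apply Lemma 4.1 with $A=(Q_Fx,r)$, $B=(rQ_Fz,0)$ and $q=O(\log N)$. It shows that $\gamma_{x,r}(\cdot,z)$ is uniformly within $1/N$ of $\int h_{x+trz,r}\,d\rho(t)$. By the first part, this integral is $\Phi_\nu$ for a measure of mass $O(qj)$. □

The third lemma is an instance of Maurey's empirical method.

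LEMMA 4.3. *If $\|b_1\|_*,\dots,\|b_N\|_*\le3$ and $0<\delta\le1$, then $\mathrm{Ent}(\{(\phi_F(b_i))_i\},\delta)\lesssim\delta^{-2}\log(2/\delta)$.*

*Proof.* Take a maximal $\delta$-separated subfamily. Let $W_1,\dots,W_T$ be independent copies of the space (2.1) for the points $b_i$, with $T=O(\delta^{-2}\log N)$. By Lemma 2.1 and Gaussian concentration, each member of the subfamily is, with probability at least $1/2$, within $\delta/8$ of a vector $\sqrt{\pi/2}\,T^{-1}\sum_t|w_t|$ with $w_t\in W_t$. This forces $\|w_t\|_\infty\le4T$.

Fix spaces for which at least half the members have such an approximation. Cover the ball of radius $4T$ in each $W_t$ by $(cT/\delta)^{j+1}$ sets of diameter $\delta/2$. Distinct members use distinct tuples of these sets, so the subfamily has at most $2(cT/\delta)^{(j+1)T}$ members. □

LEMMA 4.4. *For every $N\ge2$ there is $\tau\lesssim N^{-1/2-3/(2k+6)}$ with the following property. If $\|a_1\|_*,\dots,\|a_N\|_*\le1$ and $g$ is standard Gaussian in $\mathbb R^N$, then*
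$$\mathbf E\,\mathcal K_\tau\Big(F\mapsto\sum_ig_i\phi_F(a_i)\Big)\le\tau N/12.$$

*Proof.* Let $D=\lceil N^{3/(k+3)}\rceil$, and let $\tau\ge1/N$, to be fixed at the end.

**Step 1: Spreading the tails.** Put $U_0=F_0$. Given $U_t$, let $y_i^t$ be the component of $a_i$ orthogonal to $U_t$. The matrix $\sum_iy_i^t(y_i^t)^T/\|y_i^t\|^2$, summed over the nonzero $y_i^t$, has trace at most $N$. Obtain $U_{t+1}$ by adding to $U_t$ its eigenvectors with eigenvalue above $N/D$. There are at most $D$ of them.

Call $i$ *bad at time $t$* if $\|y_i^t\|>1/N$ and $\|y_i^{t+1}\|<\|y_i^t\|/2$. Since $\|y_i^0\|\le1$, each index is bad at most $1+\log N$ times. So at some time $t=O(\log N)$, at most $N/100$ indices are bad. Put $U=U_{t+1}$, so that $\dim U\lesssim D$.

Replace the bad points by $0$, and replace the points with $\|y_i^t\|\le1/N$ by their projections onto $U$. This changes the expectation in the lemma by at most $\tau N/100+1$. We can now write
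$$a_i=x_i+r_iy_i,\qquad x_i\in U,\quad\|x_i\|_*\le2,\quad0\le r_i\le1,\quad y_i\perp U,$$
where $y_i$ is a unit vector if $r_i>0$ and is zero otherwise. By construction,
$$\sum_iy_iy_i^T\preceq(4N/D)\,I.\tag{4.1}$$

**Step 2: Expansion.** Write $h_i=h_{x_i,r_i}$ and $\gamma_i=\gamma_{x_i,r_i}$. For a query $F$, let $Z=\mathrm{proj}(F,U^\perp)$ and $\lambda_i=\|\mathrm{proj}(y_i,Z)\|$. Since $\dim Z\le j$, (4.1) gives $\sum_i\lambda_i^2\le4jN/D$. The component of $Q_Fx_i$ in $U^\perp$ lies in $Z$, so
$$\gamma_i(F,z)=\gamma_i(F,\mathrm{proj}(z,Z))\qquad\text{for all }z\perp U.\tag{4.2}$$

Put $f_i=\phi_F(a_i)$, $\ell_i=\gamma_i(F,y_i)$ and $s_i=r_i\|\mathrm{proj}(y_i,F)\|/c_F$. The remainder $R_i=f_i-h_i-\ell_i$ is zero if $r_i=0$. Otherwise, the identity $f_i^2=h_i^2+2h_i\ell_i-s_i^2$ gives
$$R_i=-\zeta_i^2/H_i,\qquad\text{where }\zeta_i=\sqrt{\ell_i^2+s_i^2}\text{ and }H_i=f_i+h_i+\ell_i.$$
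We have $|\ell_i|\le h_i/2$, so $H_i\ge h_i/2$. By (4.2), $|\ell_i|\le\lambda_ih_i$. Also $\|\mathrm{proj}(y_i,F)\|\le\lambda_i$, so $s_i\le\lambda_ih_i$. Therefore $\theta_i=\zeta_i/H_i\le3\lambda_i$.

**Step 3: The remainder.** Let primes refer to a second query $F'$. Let $\Delta(F,F')$ be the largest change in any of the numbers $f_i,h_i,\ell_i,s_i$, all of which are $O(1)$. The identity
$$\theta_i\zeta_i-\theta_i'\zeta_i'=(\theta_i+\theta_i')(\zeta_i-\zeta_i')-\theta_i\theta_i'(H_i-H_i')$$
shows that $|R_i-R_i'|=O((\lambda_i+\lambda_i')\Delta(F,F'))$. Also $|R_i|=O(\lambda_i)$. Hence
$$\|R(F)-R(F')\|\lesssim\sqrt{N/D}\;\Delta(F,F'),\qquad\|R(F)\|\lesssim\sqrt{N/D}.$$

We next bound the entropy of the queries under $\Delta$. Lemma 4.3 applies to the numbers $\phi_F(x_i)$ and $p_i^\pm=\phi_F(x_i\pm r_iy_i)$, and $f_i=p_i^+$. The number $h_i$ is an $O(1)$-Lipschitz function of $\phi_F(x_i)$ and $1/c_F\in(0,1]$. Further,
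$$\ell_i=\big((p_i^+)^2-(p_i^-)^2\big)/(4h_i),$$
and this function is $O(1)$-Lipschitz on the convex cone $0\le p_i^\pm\le\sqrt2\,h_i$, which contains the values that occur. Finally, $s_i$ is handled by applying (F3) to each vector of an orthonormal basis of $F$. So the entropy at scale $\delta$ is $\lesssim\delta^{-2}\log(2/\delta)$.

Apply Dudley's bound down to scale $1/N$, and bound the last increment by the Cauchy–Schwarz inequality. This gives
$$\mathbf E\sup_F|\langle g,R(F)\rangle|\lesssim\sqrt{N/D}.\tag{4.3}$$

**Step 4: The main terms form a mixture.** Let $\mathcal V$ consist of the vectors $h(F)=(h_i(F))_i$ and $\gamma(F,z)=(\gamma_i(F,z))_i$, for all $F$ and $\|z\|\le1$. Apply Lemma 2.1 in $\mathbb R^{d+1}$ to $F\times\{0\}$, obtaining a vector $(\xi,\xi_0)$. Put $w_i=(\langle\xi,x_i\rangle+\xi_0r_i)/c_F$. Then $w$ lies in the space (2.1) of the points $(x_i,r_i)$, and
$$h(F)=\sqrt{\pi/2}\;\mathbf E|w|,\qquad\gamma(F,z)=\sqrt{\pi/2}\;\mathbf E\big[\langle\xi,z\rangle\,\xi_0\,|w|\big].$$
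The second formula follows from the identity
$$\mathbf E\big[AB|X|\big]=\sqrt{2/\pi}\,\big(\sigma\,\mathbf E[AB]+\mathbf E[AX]\,\mathbf E[BX]/\sigma\big)$$
for centered jointly Gaussian variables with $\mathbf EX^2=\sigma^2>0$. Since $\mathbf E[\langle\xi,z\rangle^2\xi_0^2\|w\|_\infty^2]=O(\log N)$, the family $\mathcal V$ is a mixture.

Its members are determined to within $1/N$ by the signs of $\langle x_i,Q_Fz\rangle$ and of
$$\|Q_Fx_i\|^2+r_i^2-(l/N)^2c_F^2,\qquad r_i^2\langle x_i,Q_Fz\rangle^2-(l/N)^2c_F^2\big(\|Q_Fx_i\|^2+r_i^2\big),$$
for integers $0\le l\le3N$. These are polynomials of degree at most 4 in $c_F$ and in the projections onto $U$ of $Q_Fz$ and of an orthonormal basis of $F$. By (F2), $\mathrm{Ent}(\mathcal V,1/N)\lesssim D$. Take $\Pi$ from Theorem 2.1, with a rank bound $n$ to be chosen.

**Step 5: The correction.** Put $b=\Pi g$ and $z_i=\sum_{i'}\Pi_{ii'}g_{i'}y_{i'}\in U^\perp$. Define
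$$C(F)=\sum_ib_ih_i(F)+\sum_i\gamma_i(F,z_i).$$
Both $\mathbf E\sum_ib_i^2$ and $\mathbf E\sum_i\|z_i\|^2$ are at most $n$. So Lemma 4.2 gives $\mathbf E\,\mathcal K_\tau(C)\lesssim\tau\sqrt{nN}$.

Let $(u_m)$ be an orthonormal basis of $Z$. By (4.2) and the linearity of $\gamma_i$ in $z$,
$$\begin{aligned}\sum_ig_if_i-C(F)={}&\langle g,R(F)\rangle+\langle g,(I-\Pi)h(F)\rangle\\&+\sum_m\Big\langle u_m,\ \sum_ig_i\big((I-\Pi)\gamma(F,u_m)\big)_i\,y_i\Big\rangle.\end{aligned}$$
The seminorms $v\mapsto|\langle g,v\rangle|$ and $v\mapsto\|\sum_ig_iv_iy_i\|$ are subgaussian, because for unit $v$ their squares are positive semidefinite quadratic forms in $g$ of trace at most 1. Theorem 2.1 therefore bounds the last two terms, and (4.3) bounds the first.

Altogether, for some $L\lesssim1$, the expectation in the lemma is at most
$$\frac{\tau N}{100}+L\tau\sqrt{nN}+L\Big(\sqrt N\,(D/n)^\beta+\sqrt{N/D}\Big).$$
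Take $n=\lfloor N/(100L)^2\rfloor$, so that the second term is at most $\tau N/100$. By the choice of $D$, the third term is $\lesssim N^{1/2-3/(2k+6)}$. Choose $\tau$ so that this term is also at most $\tau N/100$. If $n=0$, then $N\lesssim1$ and $\tau=12$ works trivially. □

*Proof.* [of Theorem 4.1] Fix $N$, and take $\tau$ from Lemma 4.4. Let $\mu$ be a signed measure of finite nonzero mass. By homogeneity, we can move it to the set $\{\|a\|_*=1\}$ without changing $\Phi_\mu$ or $\|\mu\|$.

Draw $N$ independent points from $|\mu|/\|\mu\|$. Give each the weight $\pm\|\mu\|/N$, with the sign of $\mu$ at that point. The resulting measure $\mu'$ satisfies $\mathbf E\Phi_{\mu'}=\Phi_\mu$. Symmetrization, comparison of random signs with Gaussians, and Lemma 4.4 give
$$\mathbf E\,\mathcal K_\tau(\Phi_\mu-\Phi_{\mu'})\le\frac{2\|\mu\|}{N}\sqrt{\frac\pi2}\cdot\frac{\tau N}{12}<\frac{\tau\|\mu\|}4.$$
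Hence there are a measure $\mu'$ on at most $N$ points and a signed measure $\nu$ with
$$\|\Phi_\mu-\Phi_{\mu'}-\Phi_\nu\|_\infty\le\tau\|\mu\|/4,\qquad\|\nu\|\le\|\mu\|/4.$$

Start with $\mu=P$, for which $\Phi_\mu=1$ and $\|\mu\|\le2j+1$. Add $\mu'$ to the output $S$, and repeat with $\nu$ in place of $\mu$. After $T$ rounds, $|S|\le NT$ and
$$|\mathrm{cost}(S,F)/c_F-1|\le(2j+1)(\tau+4^{-T})\qquad\text{for every }F.$$
This is at most $\epsilon$ for some $T=O(\log(j/\epsilon))$ and $N=\tilde O(\epsilon^{-2(k+3)/(k+6)})$. □

## 5 Lower Bounds

We finally show that Theorem 3.1 is tight for $j\ge3$, and we limit the possible improvement of Theorem 4.1. The argument is Fourier analytic, like the lower bounds for hyperplanes in [1, 8].

THEOREM 5.1. *Let $1\le j<d$ and $0<\epsilon<1/2$.*

*(a) For some $P\subseteq\mathbb R^d$, every subset $\epsilon$-coreset, even with signed weights, has size $\tilde\Omega(\bar d^{\,3/(j+3)}\epsilon^{-2j/(j+3)})$.*

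*(b) For some $P\subseteq\mathbb R^{j+1}$, every strong $\epsilon$-coreset has size $\tilde\Omega(\epsilon^{-2j/(j+3)})$.*

Let $X$ consist of $n\le N$ points of the grid $\pi\sqrt j\,\{0,\dots,m-1\}^j$, where $m=\lceil n^{1/j}\rceil$. Its points have norm at most $\pi jm$. Put $R=\pi jm+c\sqrt{\log(2jn)}$ for a large constant $c$, so that $R\lesssim n^{1/j}$.

LEMMA 5.1. *Let $\varphi(t)$ be $\max\{0,1-|t|\}$ or $(1+t^2)^{-1/2}$. Let $\eta_x$, $x\in X$, be vectors in a Euclidean space, and put $\|\eta\|^2=\sum_x\|\eta_x\|^2$. There are a unit vector $u\in\mathbb R^j$ and $b\in[-R,R]$ with*
$$\Big\|\sum_x\eta_x\,\varphi(\langle u,x\rangle-b)\Big\|\gtrsim\|\eta\|/\sqrt R.$$

*Proof.* Let $\hat\eta(\xi)=\sum_x\eta_xe^{-i\langle\xi,x\rangle}$. For $\xi$ uniform in $[-j^{-1/2},j^{-1/2}]^j$, Parseval's identity gives $\mathbf E\|\hat\eta(\xi)\|^2=\|\eta\|^2$. Given the direction of $\xi$, its length lies in $[0,1]$ and has density at most $j^{3/2}$. So some unit vector $u$ satisfies
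$$\int_0^1\|\hat\eta(\omega u)\|^2\,d\omega\ge j^{-3/2}\|\eta\|^2.$$

Write $T_\psi(b)=\sum_x\eta_x\psi(\langle u,x\rangle-b)$. If $\hat\psi\ge c$ on $[-1,1]$, Plancherel's theorem gives $\|T_\psi\|_2^2\ge cj^{-3/2}\|\eta\|^2$. This settles the first choice of $\varphi$, since then $T_\varphi$ is supported in $[-R,R]$.

For the second choice, let $\psi(t)=e^{-t^2}$. From $\varphi(t)=\pi^{-1/2}\int_0^\infty e^{-s(1+t^2)}s^{-1/2}\,ds$ we get
$$\hat\varphi(\omega)=\int_0^\infty e^{-s-\omega^2/(4s)}\,\frac{ds}s\ge c\,\hat\psi(\omega).$$
Hence $\int\langle T_\varphi,T_\psi\rangle\,db\ge c\|T_\psi\|_2^2$. The range $|b|>R$ contributes at most $n\|\eta\|^2\int_{|t|>R-\pi jm}e^{-t^2}dt$, which is at most half of this lower bound by the choice of $R$. Therefore
$$\tfrac c2\|T_\psi\|_2^2\le\sqrt{2R}\;\|T_\psi\|_2\max_{|b|\le R}\|T_\varphi(b)\|.$$
□

*Proof.* [of Theorem 5.1] We describe the instances using affine $(j-1)$-flats in $\mathbb R^{d-1}$. Lift a point $p$ to $(p,T)$, and a flat to the span of its lifted points. As $T\to\infty$, the lifted distances converge to the original ones, uniformly over points and flats within a bounded distance of the origin. So we may assume that lifting changes each distance below by at most an arbitrarily small $\kappa>0$.

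**Subsets.** Let $1\le d'\le d-j-1$. The instance consists of the $N=nd'$ points $(x,e_s)\in\mathbb R^j\times\mathbb R^{d'}$, with $x\in X$ and $s\le d'$. Suppose that weights $1+\eta_{x,s}$ define a coreset with at most $N/2$ points. Then $\|\eta\|^2\ge N/2$.

Take $u,b$ from Lemma 5.1 for $\eta_x=(\eta_{x,s})_s$ and $\varphi(t)=(1+t^2)^{-1/2}$. For $\|z\|\le1$, query the flat $\{(x',z):\langle u,x'\rangle=b\}$. The coreset property gives
$$\Big|\sum_{x,s}\eta_{x,s}\big\|(\langle u,x\rangle-b,\ e_s-z)\big\|\Big|\le O(\epsilon NR)+\kappa\sqrt N\|\eta\|.$$
Apply Lemma 4.1 with $A=(\langle u,x\rangle-b,e_s)$ and $B=(0,-z)$, and maximize over unit vectors $z$. We obtain
$$\Big\|\sum_x\eta_x\varphi(\langle u,x\rangle-b)\Big\|\le O(q\epsilon NR)+O\big(q\kappa+q2^{-q}R\big)\sqrt N\|\eta\|.$$
For a suitable $q=O(\log(jN))$ and small $\kappa$, the last term is at most half the lower bound of Lemma 5.1. Thus $\sqrt{N/R}\lesssim\epsilon NR$, and so
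$$\epsilon\gtrsim(d')^{-1/2}\,n^{-(j+3)/(2j)}.\tag{5.1}$$

**Arbitrary coresets.** Now let $d=j+1$ and $N=n$. Choose $2^{\Omega(n)}$ weightings in $\{1,2\}^X$, any two of which differ in at least $n/4$ places. Note that
$$\max\{0,1-|t|\}=\tfrac12|t-1|-|t|+\tfrac12|t+1|.$$
By Lemma 5.1, there is $\Gamma\gtrsim\sqrt{n/R}$ such that any two weightings differ in cost by at least $8\Gamma$ on some hyperplane $\langle u,\cdot\rangle=b$ with $|b|\le R+1$. These costs are $O(nR)$ and are $O(nR)$-Lipschitz in $(u,b)$. So, after lifting, a fixed net of $(2jn)^{O(j)}$ hyperplanes separates every pair by at least $4\Gamma$.

Suppose that $\epsilon\le c\Gamma/(nR)$ for a small constant $c$, and that every weighting has a coreset with $M\le n$ points. Round the costs of these coresets on the net down to multiples of $\Gamma$. The rounded vectors are pairwise distinct.

On a hyperplane with unit normal $\theta$, such a coreset has cost $\sum_{i\le M}\pm|\langle q_i,\theta\rangle|$, where $q_i\in\mathbb R^{j+1}$. Fix the $M$ signs, and then the signs of all $\langle q_i,\theta\rangle$ on the net. The costs become linear in the $M(j+1)$ coordinates of the $q_i$. Applying (F2) to these signs and then to the rounding thresholds leaves at most $(2jn)^{O(j^2M)}$ rounded vectors. Hence $M\gtrsim n$. In other words, either some weighting requires $\gtrsim n$ points, or (5.1) holds with $d'=1$.

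**Choice of parameters.** For $N\le\epsilon^{-2}$, the factor hidden in (5.1) is at most some $L=\tilde O(1)$. Put $\epsilon'=2L\epsilon$. If $\epsilon'>1$, both claims are trivial.

Otherwise, take $d'=\min\{d-j-1,\lfloor(\epsilon')^{-2}\rfloor\}$ for (a) with $d\ge j+2$, and take $d'=1$ for (b). In both cases let
$$n=\big\lfloor(d'(\epsilon')^2)^{-j/(j+3)}\big\rfloor\ge1.$$
Then $N=nd'\le\epsilon^{-2}$, and (5.1) fails. So the required size is $\tilde\Omega(N)$, which also holds trivially if $N=1$. Moreover,
$$N\ge\tfrac12(d')^{3/(j+3)}(\epsilon')^{-2j/(j+3)}.$$
This proves (b). It proves (a) for $d\ge j+2$, because then $d-j-1\ge d/(j+2)$. For $d=j+1$, part (a) follows from (b). □
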